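# Gangs of Adversarial Bandits: Smaller Regret in Logarithmic Time, and the Exact Price of Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

In the gang of adversarial bandits of Herbster, Pasteris, Vitale and Pontil, a learner serves $N$ networked users with $K$ actions over $T$ trials. It competes with a map from users to actions that has dispersion $\Psi$ over the network. We give two algorithms and a lower bound.

KO-I is tuned to $\Psi$. It has expected regret $\mathcal O(\sqrt{\Psi KT\ln(eN/\Psi)})$ and takes $\mathcal O(\ln(K)\ln(eN/\Psi))$ time per trial. It thus improves the regret of their algorithm GABA-I while running as fast as their GABA-II.

KO-II needs no tuning and meets the same regret bound, multiplied by $\sqrt{\ln N}$, for all comparators at once. We prove that this multiplier is optimal up to a constant on every graph. In particular, the tuned bounds of Herbster et al. cannot be attained without tuning, which settles a question they left open.

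## 1 Introduction

A recommender that serves many users faces one bandit problem per user. If users who are linked in a social network tend to prefer the same item, then feedback from one of them is useful to the others. Herbster, Pasteris, Vitale and Pontil [1] studied this situation with adversarial losses. They showed that the number of users in the regret can be replaced, up to logarithms, by a measure $\Psi$ of how much the preferred item varies over the network.

Their work leaves three questions.

- They offer one algorithm with smaller regret and another that is exponentially faster in the number of actions. Is this choice necessary?
- Can the $\ln K$ in the regret be removed, as it can for a single user [3]?
- Without knowledge of $\Psi$, their bounds are linear in $\Psi$. Can the tuned bounds be had without tuning?

**Contributions.** We present two algorithms, KO-I and KO-II, named after the knockout tournament through which they select an action. KO-I removes both the choice and the $\ln K$. The answer to the third question is no, and we find the exact order of the loss. KO-II loses a factor $\sqrt{\ln N}$, and every algorithm must do so.

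**Outline of Main Results.** As in [1], the users $u_t\in[N]$ and the loss vectors $\ell_t\in[0,1]^K$ are fixed before play begins. On trial $t\in[T]$ the learner sees $u_t$, plays $a_t\in[K]$ and observes only $\ell_{t,a_t}$. Its regret against $y:[N]\to[K]$ is
$$R(y):=\mathbb E\sum_{t\in[T]}\big(\ell_{t,a_t}-\ell_{t,y(u_t)}\big).$$
With $\Psi=\Psi(y)$, and omitting constant factors, the bounds compare as follows.

| Algorithm | Tuned to $\Psi$ | $R(y)/\sqrt{KT}$ | Time per trial |
|---|---|---|---|
| GABA-I [1] | yes | $\sqrt{\Psi\ln(KN/\Psi)}$ | $K\ln N$ |
| GABA-II [1] | yes | $\sqrt{\Psi\ln(N/\Psi)\ln(KN/\Psi)}$ | $\ln(K)\ln(N)$ |
| **KO-I** (Theorem 4) | yes | $\sqrt{\Psi\ln(eN/\Psi)}$ | $\ln(K)\ln(eN/\Psi)$ |
| [1, Section 4.3] | no | $\Psi\times$ logarithms | as in [1] |
| **KO-II** (Theorem 5) | no | $\sqrt{\Psi\ln(eN/\Psi)\ln N}$ | polylogarithmic in $K,N,T$ |

Theorem 6 and Corollary 7 show that the $\ln N$ in the last row cannot be replaced by $o(\ln N)$.

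**Related Work.** Like [1], we combine adversarial bandits [2] with specialists [4]. Our subroutine borrows three further ideas:

- Specialists placed at the vertices of a tree of actions come from the CanProp framework of Pasteris, Hicks and Mavroudis [5]. CanProp uses one learning rate throughout the tree, and its guarantee is stated up to logarithmic factors. Our rates grow geometrically towards the root. Level-dependent rates appear in other settings in [8, 9].
- Abstention, with a projection for the current user only, comes from Pasteris et al. [6].
- The loss estimates use implicit exploration, as analysed by Neu [7].

The closest work on adaptivity is that of Zhang [10], which follows Qian and Wei [11]. For an unknown number $S$ of switches in time, Zhang obtains regret $\mathcal O(\sqrt{(S+1)KT}\log^4T)$ against an oblivious adversary. This corresponds to a path of users visited once each, in order. We take the outer structure of KO-II from that paper. There, a base learner is challenged on separate trials by learners with random rates, and their gains pay for raising its rate. To reach the optimal factor with arbitrary arrivals, we add sparse grids of scales and challengers that reinvest their own winnings.

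Marinov and Zimmert [12] show that adaptivity has a polynomial price for general policy classes, and for switching against adaptive adversaries. Our lower bound uses a favoured action, as in [13, 14], and limits the speed at which winnings can compound.

**Notation.** Let $[m]:=\{1,\dots,m\}$ and $x_+:=\max\{x,0\}$, and let $[\![\cdot]\!]$ be the indicator of a predicate. We write $x\lesssim x'$ if $x\le Cx'$ for an absolute constant $C$. We assume $N,K\ge2$. By duplicating actions we take $K$ to be a power of two. The *action tree* is the perfect binary tree with leaves $[K]$, and $h(v)$ is the height of its vertex $v$, with leaves at height $0$. Running times count real-number operations and exclude the one-off embedding of Section 2.1.

## 2 From a Social Network to a Line

### 2.1 The Dispersion Measure

The users are the vertices of a connected graph $\mathcal G$ with edge weights $\omega_{u,v}$ and effective resistances $\mathrm{res}(u,v)$. The dispersion defined in [1] is
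$$\Psi(y):=1+\min_{y':[N]\to[K]}\Big(\sum_{u<v}\omega_{u,v}\,\mathrm{res}(u,v)[\![y'(u)\ne y'(v)]\!]+\sum_u[\![y'(u)\ne y(u)]\!]\Big)\in[1,N].$$
Our algorithms use the graph only through the following result.

**Lemma 1** ([1, Lemma 2]). *Draw a spanning tree of $\mathcal G$ with probability proportional to the product of its edge weights, and number the users in depth-first order. Then $\mathbb E\sum_{u<N}[\![y(u)\ne y(u+1)]\!]\le2\Psi(y)$.*

We number the users in this way. Let $S\le N$ be the number of maximal intervals on which $y$ is constant, so that $\mathbb E S\le3\Psi(y)$. Put $n:=\max\{8,\lceil\log_2N\rceil\}$. We pad the line to length $2^n$ with users who never appear and who carry the label $y(N)$.

### 2.2 Nodes, Pieces and Grids

A *node* of depth $i$ is a dyadic interval of $2^{n-i}$ users. For $0\le i\le n$ define
$$H_i:=n-i+2,\qquad V_i:=\sqrt{2^iH_iKT},\qquad \eta_i:=\frac{V_i}{KT},\qquad \alpha_i:=\frac{H_i}{\eta_i}=2^{-i}V_i .$$
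We will use
$$\sqrt{4/3}\le V_{i+1}/V_i\le\sqrt2,\qquad \sqrt2\le\alpha_i/\alpha_{i+1}\le2,\qquad 2^i/\eta_i\le V_i. \tag{1}$$

Cutting the $S$ constant intervals at the boundaries of the nodes of depth $i$ gives a set $\mathcal P_i$ of *pieces*, with $|\mathcal P_i|\le\min\{S+2^i,2^n\}$.

For $i\ge1$, *grid $i$* consists of the nodes of depths $i,\ i+\lceil i/4\rceil,\ i+2\lceil i/4\rceil,\dots$. Each user lies in at most $4n/i$ of them. If an interval lies inside a node of depth $i$, its *owner* in grid $i$ is the smallest grid node that contains it.

A node owns at most $2^{\lceil i/4\rceil}$ disjoint intervals. Indeed, either it has fewer users than that, or every interval it owns straddles a boundary between two of its $2^{\lceil i/4\rceil}$ children in the grid.

## 3 Betting with Specialists

Both algorithms are built from one subroutine, SpecialistBet. We call a running copy of it a *bettor*.

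On each trial on which it is consulted, a bettor sees $u_t$. It either abstains and receives $g_t=0$, or proposes an action $a$ and receives a reward $g_t\in[-1,1]$. Given the past and the bettor's draw, this reward has mean $r_t(a)$. The vector $r_t\in[-1,1]^K$ and the decision to consult the bettor may depend on the past, but they are fixed before its draw.

A bettor is specified by a list of *cells* $c=(B_c,\eta_c,H_c)$. Here $B_c$ is a node, $0<\eta_c\le1$, and $|B_c|\le2^{H_c-2}$.

> **Figure 1: SpecialistBet**
>
> For each cell $c$ and interval $I\subseteq B_c$, set $z(c,I)\leftarrow e^{-3H_c}$. Also set $w(c,v,I)\leftarrow1$ for each non-root vertex $v$ of the action tree.
>
> On a trial, only the cells and intervals that contain $u_t$ take part.
>
> 1. Let $\lambda_t\ge0$ be least such that $\sum_{c,I}z(c,I)e^{-\eta_c\lambda_t}\le1$. Multiply each $z(c,I)$ by $e^{-\eta_c\lambda_t}$. Set $l_t(c,v)\leftarrow0$ for all $c,v$.
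> 2. Select cell $c$ with probability $x_c:=\sum_Iz(c,I)$. With the remaining probability, abstain and go to step 6.
> 3. Walk from the root of the action tree to a leaf $a$, moving from $v$ to its child $v'$ with probability $q(v'|v)\propto\sum_Iw(c,v',I)$. Let $P(v)$ be the probability of selecting $c$ and reaching $v$. Propose $a$ and receive $g_t$.
> 4. Set $l_t(c,a)\leftarrow(1-g_t)/(P(a)+\eta_c)$.
> 5. For each internal vertex $v$ of the path, from the bottom up, put $\eta_v:=2^{h(v)/2}\eta_c$ and
> $$l_t(c,v)\leftarrow-\eta_v^{-1}\ln\sum_{v'}q(v'|v)e^{-\eta_vl_t(c,v')}.$$
> For both children $v'$, multiply $w(c,v',I)$ by $e^{\eta_v(l_t(c,v)-l_t(c,v'))}$.
> 6. For every cell $c$, selected or not, multiply $z(c,I)$ by $e^{\eta_c(1-l_t(c,\mathrm{root}))}$.

The bettor's *revenue* and *overhead* are
$$\Lambda:=\sum_t\lambda_t,\qquad \Xi:=\sum_c\frac{2^{-H_c}}{\eta_c}+15K\sum_t\ \sum_{c:\,u_t\in B_c}\eta_c .$$
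Here and in the next theorem, sums over trials include only those on which the bettor is consulted.

**Theorem 2.** *Fix the cells of a bettor.*

*(a) $\mathbb E\Lambda\le\mathbb E\sum_tg_t+\mathbb E\,\Xi$.*

*(b) For each cell $(B,\eta,H)$, interval $I\subseteq B$ and action $a$, there is a random variable $\varepsilon\ge0$ with $\mathbb E\varepsilon\le2e^{-H}/\eta$ such that, for all $t$,*
$$\sum_{s\le t:\,u_s\in I}r_s(a)\le\sum_{s<t:\,u_s\in I}\lambda_s+\frac{12H}{\eta}+\varepsilon .$$

Thus a good action on an interval produces revenue, and revenue is backed by real reward.

We use two kinds of cell lists. The *full list* $\mathcal F_i$ has a cell $(B,\eta_i,H_i)$ for every node $B$ of depth $i$. Its overhead is at most $16V_i$. An *$(i,\eta,p)$-sample* has the cell $(B,\eta,H_i)$ with probability $p$, independently for each node $B$ of grid $i$. Over any $\tau$ fixed trials, its expected overhead is at most
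$$p\,\big(2^i/\eta+60(n/i)\,\eta K\tau\big). \tag{2}$$

The *advantage* of a piece $I$ is
$$A_I(t):=\max_{t'\le t}\ \sum_{s\le t':\,u_s\in I}r_s(y(u_s))\ \ge0 .$$
This sum runs over all trials since the bettor was started, and the empty sum is allowed. The next lemma shows that, while the revenue is small, the advantage is also limited on pieces that were not sampled.

**Lemma 3.** *Let $i\le j$, and fix $\mathcal P\subseteq\mathcal P_j$ and $\theta,\beta>0$. Suppose a bettor is halted at a random trial $\sigma$, and that its revenue before trial $\sigma$ is at most $\theta$.*

*(a) If its cells include $\mathcal F_i$ and it is consulted on every trial, then*
$$\mathbb E\sum_{I\in\mathcal P}(A_I(\sigma)-12\alpha_i)_+\le\theta+V_i .$$

*(b) Suppose its cells include an $(i,\eta,p)$-sample that is independent of $(r_t)_{t\le T}$. Suppose also that it is consulted on every trial $t\le\sigma$ whose user lies in a piece of $\mathcal P$ with a sampled owner. Then*
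$$\mathbb E\sum_{I\in\mathcal P}\min\big\{(A_I(\sigma)-12H_i/\eta)_+,\ \beta\big\}\lesssim\frac{\theta+2^{i/4}\beta}{p}+\frac{2^i}{\eta}.$$

## 4 The KO Algorithms

### 4.1 KO-I

KO-I takes a parameter $\psi\in[1,N]$ and sets $k:=\lceil\log_2\psi\rceil$. It follows one bettor with cells $\mathcal F_k$, rewards a proposal with $1-\ell_{t,a_t}$, and plays action $1$ when the bettor abstains. If $\eta_k>1$ it plays arbitrarily.

**Theorem 4.** *KO-I takes $\mathcal O(\ln(K)\ln(eN/\psi))$ time per trial and $\mathcal O(KN)$ space. For every $y$,*
$$R(y)\lesssim\Big(1+\frac{\Psi(y)}\psi\Big)\sqrt{\psi KT\ln(eN/\psi)}.$$

### 4.2 KO-II

Define
$$k_0:=\lceil\log_2n\rceil,\qquad X_i:=\frac ni V_i,\qquad W_k:=500V_k,\qquad \mu(m):=(m+2)\log_2^2(m+2).$$
If $V_{k_0}>T$, KO-II plays arbitrarily. Otherwise let $\bar n$ be the largest $i\le n$ with $V_i\le T$.

KO-II runs in epochs $k=k_0,k_0+1,\dots,\bar n$ and uses three kinds of bettor. The *base* is KO-I tuned to $2^k$. The *scout* looks for advantage at all finer resolutions at once, which wastes logarithmic factors. Each *auditor* looks at a single resolution and avoids that waste by staking its own winnings.

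> **Figure 2: KO-II, epoch $k$**
>
> **Base.** Start a bettor with cells $\mathcal F_k$.
>
> **Scout.** Start a bettor with cells $\mathcal F_k$ and, for each $k<i\le\bar n$, an $(i,\eta_i,p_i)$-sample, where $p_i:=V_k/(\mu(i-k)X_i)$.
>
> **Auditors.** Auditor $j\le n$ is on duty if $k<j-j^{1/4}$ and $\sqrt j\,V_j\le T$. Its *stake* $\theta$ starts at $\theta_j^{\min}:=V_{k_0}/j^3$ and carries over between epochs. It works in consecutive *sessions*. Each session starts a new bettor on a new $(j,\sqrt j\,\eta_j,p)$-sample, where
> $$p:=\min\{1,\ \theta\sqrt j/(1000X_j)\}.$$
> The session is *won*, and ends, when its revenue reaches $\theta$. Otherwise it ends after $\lceil T/j\rceil$ trials or with the epoch. Then:
> - after a win with $\theta<W_k$, double $\theta$;
> - after a win with $\theta\ge W_k$, keep $\theta$ and end the epoch;
> - without a win, set $\theta\leftarrow\max\{\theta/2,\theta_j^{\min}\}$.
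>
> **On trial $t$:**
> 1. Obtain three proposals: from the base, from the scout, and from the auditor that has the largest cell containing $u_t$ (ties go to the smaller index). The other auditors are not consulted.
> 2. Let $b_t$ be the base's proposal, or $1$ if it abstains. Draw $\xi_t$ uniformly from $\{1,2,3\}$ and play proposal number $\xi_t$. An abstention or a missing proposal is played as $b_t$.
> 3. If $\xi_t=1$, complete the base's trial with reward $1-\ell_{t,a_t}$. Otherwise restore its state from before the trial.
> 4. Complete the scout's trial with reward $\ell_{t,a_t}([\![\xi_t=1]\!]-[\![\xi_t=2]\!])$, and the auditor's with reward $\ell_{t,a_t}([\![\xi_t=1]\!]-[\![\xi_t=3]\!])$. In steps 3 and 4, a bettor that abstained receives $0$.
> 5. If $k<\bar n$ and the scout's revenue has reached $W_k$, end the epoch.

**Theorem 5.** *KO-II takes time polylogarithmic in $K$, $N$ and $T$ per trial. For all $y$ simultaneously,*
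$$R(y)\lesssim\sqrt{\Psi(y)\,KT\,\ln\!\big(eN/\Psi(y)\big)\,\ln N}.$$

Restarting with doubling horizons removes the need to know $T$, at the cost of a constant factor.

### 4.3 The Price of Adaptivity

A learner that must stay close to one fixed action has to finance its exploration from its winnings. These can only compound at a limited rate, and the delay costs a logarithm.

**Theorem 6.** *Take any graph, $M\in[N]$, $\rho\ge2$ and $T\ge4MK\ln\rho$. Suppose an algorithm has regret at most $\sqrt{MKT}/\rho$ against the constant map $y\equiv1$ on every sequence of $T$ trials. Then there are a sequence and a map $y$ with $\Psi(y)\le M+1$ such that*
$$R(y)\ge\Big(\frac{\sqrt{\ln\rho}}{180}-1\Big)\sqrt{MKT}.$$

**Corollary 7.** *Let $N$ exceed an absolute constant, and let $K\ge2$ and $T\ge4NK\ln N$. On every graph,*
$$\inf_{\text{algorithms}}\ \sup_{\text{sequences},\ y}\ \frac{R(y)}{\sqrt{\Psi(y)KT\ln(eN/\Psi(y))}}=\Theta\big(\sqrt{\ln N}\big).$$

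Section 4.3 of [1] asks for regret $\mathcal O(\sqrt{\Upsilon KT})$ without tuning, where $\Upsilon$ is $\Psi$ times the logarithmic factors of GABA-I or of GABA-II. For fixed $K$, both versions of $\Upsilon$ are $\mathcal O(\ln^2N)$ at $\Psi=1$ and $\mathcal O(N)$ for all $\Psi$. Theorem 6 with $M=\lfloor N/8\rfloor$ and $\rho=N^{1/3}$ therefore rules out both.

## 5 Conclusion

With $\Psi$ known, one algorithm improves the regret of GABA-I at the speed of GABA-II. With $\Psi$ unknown, the best uniform multiplier of its bound is of order $\sqrt{\ln N}$.

We have not shown that either upper bound is optimal at every value of $\Psi$. Theorems 5 and 6 match when $\Psi$ is of order $N$. When $\Psi$ is a smaller power of $N$, they differ by a factor $\sqrt{\ln(eN/\Psi)}$. The constants in Theorem 5 are large, and we have not tried to reduce them.

# Technical Appendices

## A Synopsis

Appendix B analyses SpecialistBet, and Appendices C and D apply the analysis to KO-I and KO-II. In these three appendices the order of the users, and hence $S$, is fixed until we average over it. Appendix E proves the lower bound.

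## B SpecialistBet Proofs

### B.1 Proof of Theorem 2

**Part (a).** Let $Z:=\sum_{c,I}z(c,I)/\eta_c\ge0$, summed over all cells and intervals. A cell has at most $4^{H_c}$ intervals, so initially $Z\le\sum_c2^{-H_c}/\eta_c$.

As $\lambda$ rises from $0$ to $\lambda_t$ in step 1, the derivative of $Z$ is minus the total participating weight, which is at most $-1$. So step 1 lowers $Z$ by at least $\lambda_t$.

Suppose that cell $c$ and leaf $a$ are selected, and write $l(v)$ for $l_t(c,v)\ge0$. Let $v'$ be the child of $v$ on the path, and let $q=q(v'|v)$. The other child has value $0$, so
$$q\Big(l(v')-\frac{\eta_v}2l(v')^2\Big)\le l(v)\le q\,l(v').$$
The upper bound is Jensen's inequality. The lower bound uses $-\ln(1-x)\ge x$ and $1-e^{-x}\ge x-x^2/2$ for $x\ge0$.

Put $m(v):=P(v)l(v)$. Then $m(v)\le m(a)\le2$ along the path, and
$$m(v)\ge m(v')-\frac{2\eta_v}{P(v')},\qquad m(a)\ge1-g_t-\frac{2\eta_c}{P(a)}.$$
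A vertex $v'$ of cell $c$ is visited with probability $P(v')$, and there are $K2^{1-h}$ vertices of height $h-1$. Conditionally on the past, it follows that
$$\mathbb E\big[x_c\,l_t(c,\mathrm{root})\big]\ge\mathbb E\big[(1-g_t)[\![c\text{ selected}]\!]\big]-K\eta_c\Big(2+4\sum_{h\ge1}2^{-h/2}\Big).$$
The last bracket is less than $12$.

Since $e^x\le1+x+x^2$ for $x\le1$, step 6 raises $Z$ by at most
$$\sum_cx_c\big(1-l_t(c,\mathrm{root})\big)+\sum_c\eta_cx_c\big(1+l_t(c,\mathrm{root})^2\big).$$
The first sum has conditional mean at most $\mathbb Eg_t+12K\sum_c\eta_c$. Since $l_t(c,\mathrm{root})\le2[\![c\text{ selected}]\!]/x_c$, the second has conditional mean at most $5\sum_c\eta_c\le3K\sum_c\eta_c$. Summing over trials and using $Z\ge0$ proves (a).

**Part (b).** Call the cell $c$. The sums below run over consulted trials $s\le t$ with $u_s\in I$.

For an internal vertex $v$, step 5 preserves the total of the weights $w(c,v',I')$ over its two children $v'$ and all intervals $I'$. This total is $|B|(|B|+1)\le e^{2H}$. Taking the logarithm of $w(c,v',I)$ gives
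$$\sum_s\big(l_s(c,v)-l_s(c,v')\big)\le2H/\eta_v .$$
Adding these inequalities along the path to $a$ gives
$$\sum_s\big(l_s(c,\mathrm{root})-l_s(c,a)\big)\le\frac{2H}\eta\sum_{h\ge1}2^{-h/2}\le\frac{5H}\eta .$$

Whenever $z(c,I)$ takes part in a trial, it is at most $1$ after step 1 and at most $e$ after step 6. Hence
$$\sum_s\big(1-l_s(c,\mathrm{root})-\lambda_s\big)\le(3H+1)/\eta\le4H/\eta .$$
With $Y_t:=\sum_s\big(l_s(c,a)-1+r_s(a)\big)$, the last two displays give
$$\sum_sr_s(a)\le\sum_s\lambda_s+9H/\eta+Y_t. \tag{3}$$

Let $P$ be the probability of selecting $(c,a)$ on trial $s$. If this pair is selected, put $\gamma:=\eta(1-g_s)/2\in[0,\eta]$. Then
$$\frac\eta2\,l_s(c,a)\le\frac\gamma{P+\gamma}\le\ln\Big(1+\frac\gamma P\Big).$$
So $e^{\eta l_s(c,a)/2}$ has conditional mean at most $1+\eta(1-r_s(a))/2$, and $e^{\eta Y_t/2}$ is a supermartingale. By Ville's inequality, $\mathbb P(\max_tY_t\ge x)\le e^{-\eta x/2}$. Therefore $\varepsilon:=(\max_tY_t-2H/\eta)_+$ has mean at most $2e^{-H}/\eta$.

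Finally, apply (3) at time $t-1$ and bound the term of trial $t$ by $1\le H/\eta$. ∎

### B.2 Proof of Lemma 3

The right-hand side in Theorem 2(b) is nondecreasing in $t$, so it also bounds the running maximum $A_I(t)$. The pieces are disjoint, so at time $\sigma$ their revenue terms add up to at most $\theta$. There are at most $2^n$ pieces, and
$$2^n\cdot2e^{-H_i}/\eta\le2^i/\eta. \tag{4}$$
Together with (1), this proves (a).

For (b), let $F_B(t)$ be the sum of $\min\{(A_I(t)-12H_i/\eta)_+,\beta\}$ over the pieces of $\mathcal P$ owned by $B$. It is nondecreasing in $t$ and at most $Q:=2^{\lceil i/4\rceil}\beta$. Let $F$ be the sum of $F_B$ over all grid nodes, and $\tilde F$ the sum over the sampled ones. Applying Theorem 2(b) conditionally on the cells, and then (4), gives
$$\mathbb E\tilde F(\sigma)\le\theta+p\,2^i/\eta .$$

Now condition on $(r_t)_{t\le T}$. This fixes every $F_B$ and leaves the law of the sample unchanged. For each integer $m\ge0$, let $t_m$ be the first time with $pF(t_m)\ge mQ$, if there is one. Since $1-e^{-x}\ge x/2$ on $[0,1]$,
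$$\mathbb E\,e^{-\tilde F(t_m)/Q}\le\prod_B\Big(1-\frac{pF_B(t_m)}{2Q}\Big)\le e^{-m/2}.$$
For any $t$, take $m=\lfloor pF(t)/Q\rfloor$. Then $t\ge t_m$, and so
$$\frac p4F(t)-\tilde F(t)\le\frac{(m+1)Q}4-\tilde F(t_m)\le Q\,e^{(m+1)/4-\tilde F(t_m)/Q}.$$
Summing over $m$ gives
$$\mathbb E\max_t\Big(\frac p4F(t)-\tilde F(t)\Big)\le Q\sum_{m\ge0}e^{(1-m)/4}\le6Q.$$
Hence $\mathbb EF(\sigma)\le4(\theta+6Q)/p+4\cdot2^i/\eta$. ∎

## C KO-I Proofs

### C.1 Proof of Theorem 4

**Regret.** Consider a bettor with cells $\mathcal F_k$ and $r_t(a)=1-\ell_{t,a}$. Let $b_t$ be its proposal, or $1$ if it abstains. In both cases $g_t\le1-\ell_{t,b_t}$.

Sum Theorem 2(b) over $\mathcal P_k$, and then use (4), Theorem 2(a) and $\Xi\le16V_k$. This gives
$$\mathbb E\sum_{t\text{ consulted}}\big(\ell_{t,b_t}-\ell_{t,y(u_t)}\big)\le12(S+2^k)\alpha_k+17V_k=12S\alpha_k+29V_k. \tag{5}$$
Averaging over the order of the users gives $R(y)\le(36\Psi(y)/\psi+29)V_k$. This also holds when $\eta_k>1$, because then $V_k>T$. Finally, $V_k\lesssim\sqrt{\psi KT\ln(eN/\psi)}$.

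**Time and space.** Every update multiplies the weights of all intervals containing $u_t$ by a common number. So each family $w(c,v,\cdot)$ or $z(c,\cdot)$ is a constant times $\prod_{u\in I}f(u)$ for some function $f$.

For each dyadic subinterval of $B_c$ we store three numbers: the product of $f$, the sum of its products over nonempty prefixes, and the sum of its products over nonempty suffixes. The triple of a union of two adjacent intervals is computed from their triples in constant time. An untouched interval of length $s$ has the triple $(1,s,s)$, so storage can be allocated on first use.

The sum of $\prod_{u\in I}f(u)$ over intervals containing $u_t$ is $f(u_t)(1+\Sigma^-)(1+\Sigma^+)$. Here $\Sigma^-$ is the suffix sum of the part of $B_c$ to the left of $u_t$, and $\Sigma^+$ is the prefix sum of the part to its right. A query or an update therefore takes $\mathcal O(H_c)$ time.

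In KO-I one cell takes part in each trial, so $\lambda_t$ has a closed form, and only $\mathcal O(\ln K)$ families are touched. The time is $\mathcal O(H_k\ln K)$ and the space is $\mathcal O(K2^n)$. ∎

## D KO-II Proofs

For the scout and the auditors, the mean reward of a proposal $a$, given the past and $b_t$, is
$$r_t(a)=\tfrac13(\ell_{t,b_t}-\ell_{t,a}).$$
Let $G$ be the expected total reward of all scouts and auditors, and let $D_k:=\mathbb E\sum_{t\in\text{epoch }k}r_t(y(u_t))$. Averaging over $\xi_t$ gives
$$R(y)=3\sum_kD_k-G. \tag{6}$$

### D.1 Paying for the Late Epochs

**Lemma 8.** *Auditor $j$ runs at most $J_j$ sessions in total, for a deterministic $J_j\lesssim j$. In epoch $k$ its stake is at most $2W_k$.*

*Proof.* The stake starts below $W_{k_0}$ and is doubled only when it is below $W_k$. This gives the second claim.

At most $j$ sessions end with an epoch or with the horizon, and at most $j$ run out of time. Every other session doubles the stake. So there are at most $2j$ halvings. The stake stays between $\theta_j^{\min}$ and $2W_j\le1000\,j^32^{j/2}\theta_j^{\min}$, so there are $\mathcal O(j)$ doublings. □

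**Lemma 9.** *For every $k_0\le j\le\bar n$, we have $R(y)\le3\sum_{k<j}D_k+\mathcal O(V_{k_0}+S\alpha_j)$.*

*Proof.* Let $\pi_k$ be the probability that epoch $k$ is reached. By (2) and $\sum_{m\ge1}1/\mu(m)\le1$, the scout of epoch $k$ has expected overhead at most $(16+61)\pi_kV_k$.

An auditor on duty has $T\ge V_j$. Hence $T\ge j$ and $\lceil T/j\rceil\le2T/j$. By (2), given the past, a session has expected overhead at most $121\,pX_j/\sqrt j\le\theta/8$.

Successive stakes of auditor $j$ satisfy $\theta_{s+1}\le2\theta_s[\![s\text{ won}]\!]+\theta_s/2+\theta_j^{\min}$. Summing gives
$$\sum_s\theta_s\le4\sum_{s\text{ won}}\theta_s+2J_j\theta_j^{\min}.$$
A won session has revenue at least its stake, and $\sum_jJ_j\theta_j^{\min}\lesssim V_{k_0}$. So the expected overhead of the auditors is at most half their expected revenue plus $\mathcal O(V_{k_0})$.

Epoch $k>k_0$ is reached only if the scout or an auditor collected revenue at least $W_{k-1}\ge350V_k$ in epoch $k-1$. Theorem 2(a) now gives
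$$G\ge(175-77)\sum_k\pi_kV_k-\mathcal O(V_{k_0}).$$

The coin $\xi_t$ is independent of $b_t$ and of the past. So (5), applied to the trials of epoch $k$ with $\xi_t=1$, gives $D_k\le\pi_k(12S\alpha_k+29V_k)$. Substitute this into (6) for $k\ge j$. The claim follows because $3\cdot29\le175-77$ and $\sum_{k\ge j}\alpha_k\lesssim\alpha_j$. □

### D.2 The Scout

In this subsection and the next, fix $j$ with
$$k_0<j\le n,\qquad S\le2^jn/j,\qquad\sqrt j\,V_j\le T. \tag{7}$$
Sums over $I$ run over $\mathcal P_j$, which has at most $2^{j+1}n/j$ pieces. For $0\le m<i$ we have $i/(i-m)\le m+1$ and $H_{i-m}/H_i\le m+1$. Hence
$$X_{i-m}\le(m+1)^{3/2}\,2^{-m/2}X_i. \tag{8}$$

Fix an epoch $k<j$ and condition on the history at its start. Inside the epoch, the base is unaffected by the scout and the auditors, and the scout is unaffected by the auditors.

For the analysis, let the base run on until trial $T$ as if the epoch never ended. This defines a sequence $(r_t)_{t\le T}$ that is independent of all samples of the epoch. Let the scout run on likewise until the trial $\sigma$ at which its revenue reaches $W_k$, or until $\sigma=T$. The real epoch ends no later than $\sigma$. Put $A_I^k:=A_I(\sigma)$.

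**Lemma 10.** *Let $d:=j-k\ge1$. For $k\le i\le j$,*
$$\mathbb E\sum_I(A_I^k-12\alpha_i)_+\lesssim\mu(d)X_i. \tag{9}$$
*Moreover,*
$$\mathbb E\sum_IA_I^k\lesssim\sqrt d\,\ln^4(d+2)\,X_j. \tag{10}$$

*Proof.* Since $\alpha_{i'-1}\le2\alpha_{i'}$, every real number $A$ satisfies
$$(A-12\alpha_i)_+\le(A-12\alpha_k)_++\sum_{k<i'\le i}\min\{(A-12\alpha_{i'})_+,\ 12\alpha_{i'}\}.$$
By Lemma 3(a), the first term contributes $\mathcal O(V_k)$ to (9). We have $2^{i'/4}\alpha_{i'}\le\sqrt{H_{i'}KT}\le V_k$. So by Lemma 3(b), term $i'$ contributes
$$\mathcal O(V_k/p_{i'}+V_{i'})=\mathcal O(\mu(d)X_{i'}).$$
Summing with (8) gives (9).

Now take $m=\lfloor\log_2d\rfloor$ and $i=j-m\ge k$. Then $|\mathcal P_j|\alpha_i\le2^{m+1}X_i\le2dX_i$. So (9) gives $\mathbb E\sum_IA_I^k\lesssim\mu(d)X_i$, and (8) gives (10). □

### D.3 The Auditors

**Lemma 11.** *Under (7), $\sum_{k<j}D_k\lesssim\sqrt j\,X_j$.*

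*Proof.* By (10), the epochs with $j-k\le j^{1/4}$ contribute
$$\mathcal O\big(j^{3/8}\ln^4(j+2)X_j\big)=\mathcal O(\sqrt j\,X_j).$$
In every other epoch $k<j$, auditor $j$ is on duty. For these epochs we bound three contributions.

*Step 1: pieces that another auditor may take over.* At the start of epoch $k$, draw an independent uniform variable $U\in[0,1]$ for each auditor $j'$ on duty, each of its $J_{j'}$ possible sessions, and each node of grid $j'$. A session samples a node when the corresponding $U$ is at most $p$. By Lemma 8, $p\le\bar p_{j'}:=\sqrt{j'}\,V_k/X_{j'}$.

Say that $j'$ *reserves* a node if one of its variables for that node is at most $\bar p_{j'}$. Call a piece *spoiled* if its owner in grid $j$ is contained in, or equal to, a node reserved by some $j'\ne j$.

Auditors on duty have $j'-k>j'^{1/4}$. So, by (1), a piece is spoiled with probability at most
$$\sum_{j'}J_{j'}\frac{4n}{j'}\,\bar p_{j'}\lesssim\sum_{j'>k}j'^{3/2}(3/4)^{j'^{1/4}/2}\lesssim k^{-5}.$$
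This event is independent of $A_I^k$. By (10), the spoiled pieces of all epochs contribute at most a constant times
$$\sum_{k\ge k_0}k^{-5}\sqrt j\,\ln^4(j+2)\,X_j\lesssim\sqrt j\,X_j,$$
because $\ln(j+2)\lesssim k_0$.

*Step 2: large advantages.* Put $i:=\lceil3j/4\rceil$ and $\beta:=12\alpha_i$. Let $A_I^{(s)}$ be the advantage of $I$ over session $s$ of auditor $j$.

The contribution of $I$ to the sum that defines $D_k$ is at most $A_I^k$. It is also at most $\sum_sA_I^{(s)}$, where $s$ runs over the sessions of the epoch. It is therefore at most
$$(A_I^k-\beta)_++\sum_s\min\{A_I^{(s)},\beta\}. \tag{11}$$

Summed over pieces, the first term has mean $\mathcal O(\mu(j)X_i)$ if $k\le i$, by (9). If $k>i$, then $\beta\ge12\alpha_k$, and the mean is $\mathcal O(V_k)$ by Lemma 3(a). The total over epochs is $\mathcal O(j\mu(j)X_i+V_j)$, which is $\mathcal O(X_j)$ by (8).

*Step 3: the sessions.* It remains to bound the second term of (11) for unspoiled pieces. Fix a session of auditor $j$. Condition on the history before it and on all the variables $U$ that the other auditors have drawn for this epoch. This fixes the stake and the set of unspoiled pieces. The session's sample is still fresh and independent of $(r_t)$.

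Suppose that the owner $B$ of an unspoiled piece is sampled and that $u_t\in B$. Any other auditor's cell that contains $u_t$ is then strictly smaller than $B$, so auditor $j$ is consulted. Lemma 3(b) therefore applies with $\eta=\sqrt j\,\eta_j$, and gives
$$\mathbb E\sum_{I\text{ unspoiled}}\min\{A_I^{(s)},\beta\}\lesssim\frac{|\mathcal P_j|\alpha_j}{\sqrt j}+\frac{\theta+2^{j/4}\beta}p+\frac{V_j}{\sqrt j}.$$

The right-hand side is $\mathcal O(X_j/\sqrt j)$, for the following reasons.

- We have $|\mathcal P_j|\alpha_j\le2X_j$ and $V_j\le X_j$.
- We have $2^{j/4}\beta\le12\cdot2^{-j/8}V_0\lesssim\theta_j^{\min}\le\theta$.
- We have $\theta/p=\max\{\theta,\ 1000X_j/\sqrt j\}$, and $\theta\le1000V_k\le1000\,(3/4)^{j^{1/4}/2}V_j\lesssim X_j/\sqrt j$.

There are $\mathcal O(j)$ sessions in all, so they contribute $\mathcal O(\sqrt j\,X_j)$. □

### D.4 Proof of Theorem 5

**Regret.** Let $j$ be the least integer in $[k_0,n]$ with $S\le2^jn/j$. Since $j\ge3$, we have $\log_2(n/j)\le(n-j)/2$. Hence $\log_2(2^n/S)\ge(n-j)/2$, and so
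$$H_j\lesssim\ln(eN/S). \tag{12}$$

Suppose that $j>k_0$. If $\sqrt j\,V_j\le T$, then Lemmas 9 and 11 give $R(y)\lesssim\sqrt j\,X_j$, because $V_{k_0}$ and $S\alpha_j$ are at most $X_j$. Otherwise the same bound follows from $R(y)\le T$. The minimality of $j$ gives $2^jn/j\le2S$, so
$$\sqrt j\,X_j=\sqrt{n\,(2^jn/j)\,H_jKT}\le\sqrt{2nSH_jKT}.$$

Suppose that $j=k_0$. Then $S\le n^2$ and $n/2\le H_j\le n$. By Lemma 9, or trivially if $V_{k_0}>T$,
$$R(y)\lesssim V_{k_0}+S\alpha_{k_0}\lesssim(n+S)\sqrt{KT}\lesssim\sqrt{nSH_jKT}.$$

In both cases, (12) gives $R(y)\lesssim\sqrt{f(S)KT\ln N}$, where $f(s):=s\ln(eN/s)$. The function $f$ is concave and increasing on $(0,N]$, and $\mathbb ES\le3\Psi(y)$. Hence $\mathbb Ef(S)\le f(\mathbb ES)\le3f(\Psi(y))$. Averaging over the order of the users, with Jensen's inequality, gives the stated bound.

**Time.** Whether a node belongs to a sample can be drawn when the node is first inspected. A trial inspects $\mathcal O(n^2)$ possible cells, and each is handled by the data structure of Appendix C.

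Only the scout mixes learning rates, so only its $\lambda_t$ lacks a closed form. All its weights $z$ are at most $e$ and all its rates are at least $1/\sqrt{KT}$, so $\lambda_t\lesssim n\sqrt{KT}$. In $\mathcal O(\ln(KNT))$ steps, bisection finds a feasible value that exceeds $\lambda_t$ by at most $1/T$. Using this value leaves Theorem 2(b) unchanged and adds at most $1/T$ per trial in Theorem 2(a). The regret bound grows by at most $1$. ∎

## E Lower Bound Proofs

### E.1 Proof of Theorem 6

**The instance.** Put
$$R_0:=\frac{\sqrt{MKT}}\rho,\qquad L:=\Big\lfloor\frac TM\Big\rfloor\ge\frac T{2M},\qquad\Delta:=\sqrt{\frac{K\ln\rho}{56L}}\le\frac1{10}.$$
There are $L$ *rounds*, and each of the users $1,\dots,M$ appears once in every round. Any remaining trials have zero loss.

Action $1$ has loss $1/2$ throughout the rounds. Each pair $(u,a)$ with $u\le M$ and $a\ge2$ is independently *good* with probability $\pi:=1/(8K)$, and is *bad* otherwise. Its losses are independent Bernoulli variables, with mean $1/2-\Delta$ if it is good and $1/2+\Delta$ if it is bad. All of this is drawn before play begins.

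For a pair, let $Z$ be the likelihood ratio, good against bad, of the losses observed on it so far. Each play multiplies $Z$ by at most $(1+2\Delta)/(1-2\Delta)\le3/2$. The pair is *discovered* once $Z\ge2$, and we stop $Z$ at that point, so $Z\le3$. A *probe* is a play of a pair that has not yet been discovered.

Over the first $s$ rounds, let

- $Q_s$ be the expected number of probes,
- $G_s$ be the expected number of good pairs discovered, and
- $E_s$ be the learner's expected loss minus the loss of action $1$.

Also put $\Gamma_s:=\sum_{s'<s}G_{s'}$, so that $\Gamma_1=0$.

**Probes must be paid for.** The posterior factorises over pairs. So an undiscovered pair is good with posterior probability at most $2\pi/(1-\pi)\le1/4$, and a probe costs at least $\Delta/2$ more than action $1$ in expectation.

Any other play gains on action $1$, in expectation, only if its pair is good and was discovered in an earlier round. It then gains $\Delta$, and each pair is played at most once per round. Hence
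$$E_s\ge\Delta Q_s/2-\Delta\Gamma_s. \tag{13}$$
We also have $E_s\le R_0$. To see this, set all losses after round $s$ to zero and apply the hypothesis to the resulting sequences. Therefore
$$Q_s\le2(R_0/\Delta+\Gamma_s). \tag{14}$$

**Discoveries need probes.** Fix a pair. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the first $s$ rounds given that it is bad and good, respectively.

Under $\mathbb P_0$, the process $Z$ is a martingale started at $1$. It moves only on probes of the pair, and each increment has conditional variance at most
$$2^2\cdot\frac{(2\Delta)^2}{1/4-\Delta^2}\le68\Delta^2.$$
Changing measure at the time of discovery gives
$$\mathbb P_1(\text{discovered})\le3\,\mathbb P_0(\text{discovered})\le3\,\mathbb E_0(Z-1)^2\le204\,\Delta^2\,\mathbb E_0[\text{probes of the pair}].$$
Summing over pairs and using (14),
$$G_s\le\frac{204\pi}{1-\pi}\Delta^2Q_s\le\frac{28\Delta^2}KQ_s\le\frac{\ln\rho}L\Big(\frac{R_0}\Delta+\Gamma_s\Big).$$

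Since $\Gamma_{s+1}=\Gamma_s+G_s$, the quantity $R_0/\Delta+\Gamma_s$ grows by a factor of at most $1+(\ln\rho)/L$ per round. Thus $\Gamma_L\le\rho R_0/\Delta$, and (13) gives
$$E_L\ge-\rho R_0=-\sqrt{MKT}.$$

**The comparator.** Let $y(u)$ be a good action of $u$ if there is one, and let $y(u)=1$ otherwise. Taking $y'\equiv1$ in the definition of $\Psi$ gives $\Psi(y)\le M+1$.

Each user $u\le M$ has a good action with probability at least $1-e^{-1/16}\ge1/17$. So in expectation $y$ beats action $1$ by at least
$$\frac{\Delta ML}{17}\ge\frac1{17}\sqrt{\frac{MKT\ln\rho}{112}}\ge\frac{\sqrt{MKT\ln\rho}}{180}.$$
Adding $E_L$ gives the claimed bound on average over the instance. Some fixed sequence and map therefore attain it. ∎

### E.2 Proof of Corollary 7

The upper bound is Theorem 5.

For the lower bound, suppose an algorithm attains a ratio $\gamma\le\sqrt{\ln N}$. A constant map has $\Psi=1$, so the regret against it is at most $\ln(eN)\sqrt{KT}$. For large $N$ this is at most $\sqrt{NKT}/N^{1/3}$.

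Apply Theorem 6 with $M=N$ and $\rho=N^{1/3}$. Since $\Psi\ln(eN/\Psi)\le N$ for all $\Psi\in[1,N]$, we obtain
$$\gamma\ge\frac{\sqrt{(\ln N)/3}}{180}-1 .$$
For large $N$ the right-hand side is at least a constant times $\sqrt{\ln N}$. ∎
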